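# How close can shrinkage of a high-dimensional mean vector get to its oracle?

Claude

*Autonomous unpublished manuscript*

## Abstract

Asimit, Chen & Lassance (2026) estimate a mean vector by imitating oracle shrinkage estimators under an unrestricted covariance matrix $\Sigma$. We determine how well this can be done, measuring regret as the excess mean squared error over the oracle divided by the mean squared error of the sample mean. For normal data with known $\Sigma$, the minimax regret against the best multiple of the sample mean is of order $H=\operatorname{tr}(\Sigma^2)/(\operatorname{tr}\Sigma)^2$. Estimators with a single data-driven shrinkage intensity can only reach the order $\|\Sigma\|/\operatorname{tr}\Sigma$. As $H\to0$, we find the exact constant for every spectrum. It is determined by a logarithmic integral and ranges from $8/27$ to $2$. Without normality or knowledge of $\Sigma$, a closed-form estimator attains the order $H$ for i.i.d. data with bounded normalized fourth moment when the dimension is at most proportional to the sample size $T$. Under the same moment condition, the exact constant can be approached when $H\to0$ and $TH^4\to\infty$.

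**Keywords:** bona-fide estimator, effective dimension, minimax regret, oracle inequality, shrinkage estimation.

**JEL classification:** C13, C14, C55.

## 1 Introduction

Shrinkage estimators are usually built in two stages. One derives the intensity that minimizes the mean squared error (MSE) when the population parameters are known, and then replaces this oracle with a bona-fide version computed from the data. For a mean vector of dimension $N$ and a sample of size $T$, Wang et al. (2014) and Bodnar et al. (2019) do this when the whitened observations have i.i.d. entries. Asimit, Chen & Lassance (2026), hereafter ACL, remove that structure. They allow any dependence across variables and prove that four plug-in estimators have the same asymptotic MSE as their oracles.

Our objective is to find the strongest guarantee of this kind. Under ACL's assumptions, the MSE of the sample mean is itself $O(1/T)$, so the unshrunk sample mean also has the same asymptotic MSE as each oracle. We therefore divide the excess MSE by the MSE of the sample mean and call the ratio the regret.

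For normal data with known spherical covariance, the estimator of James & Stein (1961) has regret at most $2/N$ against the best multiple of the sample mean; see Donoho & Johnstone (1995) and, for other linear families, Bellec & Yang (2020). For a general covariance matrix, the bounds we know of are driven by the share $\lambda_1$ of the largest eigenvalue in the total variance. A bound of $4\lambda_1$ follows from the classical calculation for Bock-type estimators (Bock 1975; Tan 2015, equation (13)). The largest eigenvalue also governs the remainders in Dalalyan & Salmon (2012) and Wang (2026). Blanchard et al. (2024) obtain first-order optimal relative risks for a related problem with several means as the effective dimension grows. Berger (1976) and Tan (2015) shrink differently in different directions, in order to dominate the sample mean or reduce a Bayes risk. To our knowledge, the minimax regret for a general spectrum was not known, even in order. We make three contributions.

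First, for normal data with known covariance, we show that the order is the Herfindahl index $H$ of the eigenvalue shares, which can be as small as $\lambda_1^2$. Every estimator with a single intensity has worst-case regret at least of order $\lambda_1$. Thus, although the oracle is a multiple of the sample mean, estimating its intensity can be suboptimal by a factor of order $\sqrt N$.

Second, in the same model, we compute the minimax regret up to a factor $1+o(1)$ as $H\to0$, with no other condition on the spectrum. This is our main result. Its lower bound combines the normal priors of Efron & Morris (1973) with a van Trees argument (Gill & Levit 1995). The new elements are a least favorable prior with correlated random variances and a matching estimator, both obtained from the square root of a rank-one modification of the squared covariance matrix.

Third, we show that these limits remain attainable in ACL's distribution-free setting, provided that the average variance is bounded away from zero. A closed-form estimator attains the optimal order, and a second estimator approaches the exact constant if $H\to0$ and $TH^4\to\infty$. By comparison, ACL's plug-in version of this oracle has regret at least $1/4$ at the origin, for every distribution.

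Section 2 sets up the problem. Sections 3 and 4 give the order and the exact constant, and Section 5 treats bona-fide estimators. Section 6 concludes. All proofs are in the supplementary material.

## 2 Presentation of the problem

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathbf 1$ for a vector of ones. The sample mean is $\overline X$ and the unbiased sample covariance matrix is $S$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $V:=\Sigma/\operatorname{tr}\Sigma$, and define
$$H:=\sum_j\lambda_j^2,\qquad\text{so that}\qquad \max(\lambda_1^2,1/N)\le H\le\lambda_1 .$$
In the definitions of estimators, $0/0:=0$.

### 2.2 Assumptions

**Assumption 1** *The observations $X_1,\dots,X_T\in\mathbb R^N$, $T\ge2$, are i.i.d. with mean $\mu$ and positive-definite covariance matrix $\Sigma$.*

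We measure tails by the normalized fourth moment $\kappa:=\mathbb E|X_1-\mu|^4/(\operatorname{tr}\Sigma)^2$.

**Assumption 2** *As $T\to\infty$, $N/T=O(1)$. For a constant $M$, every variable has fourth central moment at most $M$, and $\operatorname{tr}\Sigma/N\ge1/M$.*

This is ACL's second assumption, without their bound on $\mu$ and with a lower bound on the average variance. It implies $\kappa\le M^3$ and $1/T=O(H)$.

### 2.3 Oracles and regret

Let $P_1,\dots,P_J$ be nonzero orthogonal projections that sum to $I$. The associated oracle is $\sum_a c_aP_a\overline X$, with the nonrandom intensities $c_a$ that minimize the MSE. Three of ACL's oracles have this form:

- St-MSh uses the single projection $I$.
- D-MSh uses the $N$ coordinate projections.
- T-LSh uses $\mathbf 1\mathbf 1'/N$ and $\Pi:=I-\mathbf 1\mathbf 1'/N$.

Their fourth oracle, O-LSh, keeps the grand mean and applies St-MSh to the demeaned data $\Pi X_i$. For estimators that keep the grand mean and otherwise use only the demeaned data, the St-MSh results below therefore apply on the range of $\Pi$.

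The regret of an estimator $\hat\mu$ is
$$\operatorname{Reg}(\hat\mu):=\frac{\operatorname{MSE}(\hat\mu)-\operatorname{MSE}(\text{oracle})}{\operatorname{MSE}(\overline X)},$$
where the oracle is St-MSh unless stated otherwise. The minimax regret is
$$\mathcal R(\Sigma):=\inf_{\hat\mu}\ \sup_{\mu\in\mathbb R^N}\operatorname{Reg}(\hat\mu)\qquad\text{for }X_i\sim\mathcal N(\mu,\Sigma).$$
The infimum is over all estimators, which may use $\Sigma$. A lower bound on $\mathcal R(\Sigma)$ applies to every model that contains these normal distributions.

## 3 Order of the minimax regret

In Theorem 1, we find the order of the minimax regret in finite samples and compare it with the regret of the plug-in estimators.

**Theorem 1** *Let Assumption 1 hold.*

*i) For the oracle associated with $P_1,\dots,P_J$,*
$$\frac{\mathcal H}{12}\le\mathcal R(\Sigma)\le4\mathcal H,\qquad \mathcal H:=\sum_a\frac{\operatorname{tr}\big((P_aV)^2\big)}{\operatorname{tr}(P_aV)} .$$
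*In particular, $\mathcal H=H$ for St-MSh and $\mathcal H=1$ for D-MSh.*

*ii) For any sampling distribution with $\mu=0$, ACL's bona-fide St-MSh, D-MSh and T-LSh estimators have regret at least $1/4$ against their oracles.*

Hence no estimator has uniformly vanishing regret against D-MSh, whatever the covariance matrix. The same holds for St-MSh when one factor explains a fixed share of the total variance.

For St-MSh with $H\le1/4$, the upper bound is achieved by
$$\overline X-\frac{\big((\operatorname{tr}\Sigma)I-2\Sigma\big)\overline X}{T|\overline X|^2}.\tag{1}$$
Here the James–Stein constant $N-2$ has become a matrix. In Theorem 2, we show that a scalar cannot do the same job. Define $\mathcal R_{\rm sc}(\Sigma)$ as $\mathcal R(\Sigma)$, with the infimum restricted to estimators $\hat c\,\overline X$, where $\hat c$ is any real-valued statistic.

**Theorem 2** *There is an absolute constant $c>0$ such that $c\lambda_1\le\mathcal R_{\rm sc}(\Sigma)\le4\lambda_1$ for every positive-definite $\Sigma$.*

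For example, take unit variances and a common correlation $\varrho\in[0,1)$. Then $\mathcal R_{\rm sc}$ is of order $\varrho+1/N$, whereas $\mathcal R$ is of order $\varrho^2+1/N$. At $\varrho=N^{-1/2}$, their ratio is of order $\sqrt N$.

## 4 Exact high-dimensional constant

Define
$$\Lambda:=-\frac4\pi\int_0^\infty\log\Big(\sum_j\frac{\lambda_js^2}{\lambda_j^2+s^2}\Big)ds,\qquad \Psi(\ell):=\max_{0\le b\le1}\big(\ell b-4b^2+2b^3\big).$$
In Theorem 3, we show that these two objects determine the minimax regret against St-MSh.

**Theorem 3** *For every positive-definite $\Sigma$, $2H\le\Lambda\le4H$. Along any sequence of dimensions, sample sizes and positive-definite covariance matrices with $H\to0$, the following holds.*

*i) The minimax regret satisfies*
$$\mathcal R(\Sigma)=\big(\Psi(\Lambda/H)+o(1)\big)H .$$

*ii) If the $k$ largest eigenvalues are equal, with total share $p=k\lambda_1$, and $\lambda_{k+1}=o(H)$, where $\lambda_{N+1}:=0$, then*
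$$\Lambda/H=\frac4{1+\sqrt{1-p}}+o(1).$$

Part ii) shows that every constant between $8/27$ and $2$ occurs in a factor model:

| Limit of the factor share $p$ | $0$ | $16/25$ | $3/4$ | $8/9$ | $1$ |
|---|---|---|---|---|---|
| Limit of $\mathcal R(\Sigma)/H$ | $8/27$ | $1/2$ | $2/3$ | $1$ | $2$ |

The last column includes the spherical case and agrees with the classical bound $2/N$.

The variable $b$ in $\Psi$ is the fraction of the sample mean that the oracle removes. Because
$$\ell b-4b^2+2b^3=\ell-2+(b-1)\big(2(b-\tfrac12)^2+\ell-\tfrac52\big),$$
the maximizer is $b=1$ for $\ell>5/2$ and is interior for $2\le\ell<5/2$. The least favorable means in our construction thus jump away from the shrinkage target at $\Lambda/H=5/2$. For $\ell=2$, the maximizer is $b=1/3$, which corresponds to $|\mu|^2=2\operatorname{tr}\Sigma/T$.

ACL's restriction $\max_k|\mu_k|\le M$ does not affect the lower bounds in Theorems 1 and 3 asymptotically. The priors in their proofs are mixtures of centered normal distributions with covariance at most a constant times $\Sigma/T$. Under Assumption 2, they leave this cube with probability exponentially small in $T$. Projecting an estimator on the cube does not increase its MSE there, and the means outside the cube then contribute an exponentially small amount, which is $o(H)$, to its Bayes regret.

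## 5 Distribution-free bona-fide estimators

We now drop normality and knowledge of $\Sigma$. Define
$$\hat\mu^{\rm bf}:=\overline X-\frac{\big((\operatorname{tr}S)I-4S\big)\overline X}{\max\{T|\overline X|^2,\ \operatorname{tr}S/2\}} .$$
Like ACL's estimators, it uses no precision matrix. The coefficient $2$ in (1) is raised to $4$ to absorb the additional error terms.

**Theorem 4** *Let Assumption 1 hold and $\kappa<\infty$.*

*i) For an absolute constant $C$ and every $\mu$,*
$$\operatorname{Reg}(\hat\mu^{\rm bf})\le C(H+\kappa/T).$$
*Under Assumption 2, this is $O(H)$, the optimal order.*

*ii) For every $\varepsilon>0$, there is an estimator $\hat\mu^\varepsilon$, depending only on the data and $\varepsilon$, with the following property. Along any sequence of distributions with $\kappa=O(1)$, $H\to0$ and $TH^4\to\infty$,*
$$\operatorname{Reg}(\hat\mu^\varepsilon)\le\big(\Psi(\Lambda/H)+\varepsilon+o(1)\big)H\quad\text{uniformly in }\mu .$$

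Under Assumption 2, non-normality, arbitrary dependence across variables and an unknown covariance matrix therefore cost at most a constant factor. In the regime of part ii), they cost nothing to first order.

## 6 Conclusion & Discussion

Under Assumptions 1 and 2, the St-MSh oracle can be matched with regret $O(H)$, and normal data already rule out a smaller order. When $\lambda_1/H\to\infty$, reaching this order requires changing the direction of the sample mean. As $H\to0$, Theorem 3 gives the best constant for normal data with known covariance.

Two questions remain open. When $H$ does not vanish, our bounds on $\mathcal R(\Sigma)$ differ by a constant factor. When $TH^4$ does not diverge, we do not know in general whether a distribution-free estimator can attain the exact constant.

## References

Asimit, V., Chen, Z. & Lassance, N. (2026), 'Distribution-free shrinkage of high-dimensional mean vector', *Journal of Business & Economic Statistics*, forthcoming.

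Bellec, P. C. & Yang, D. (2020), 'The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers', *ICML*; arXiv:1905.12517.

Berger, J. O. (1976), 'Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss', *Annals of Statistics* **4**, 223–226.

Blanchard, G., Fermanian, J.-B. & Marienwald, H. (2024), 'Estimation of multiple mean vectors in high dimension', arXiv:2403.15038.

Bock, M. E. (1975), 'Minimax estimators of the mean of a multivariate normal distribution', *Annals of Statistics* **3**, 209–218.

Bodnar, T., Okhrin, O. & Parolya, N. (2019), 'Optimal shrinkage estimator for high-dimensional mean vector', *Journal of Multivariate Analysis* **170**, 63–79.

Dalalyan, A. S. & Salmon, J. (2012), 'Sharp oracle inequalities for aggregation of affine estimators', *Annals of Statistics* **40**, 2327–2355.

Donoho, D. L. & Johnstone, I. M. (1995), 'Adapting to unknown smoothness via wavelet shrinkage', *Journal of the American Statistical Association* **90**, 1200–1224.

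Efron, B. & Morris, C. (1973), 'Stein's estimation rule and its competitors: An empirical Bayes approach', *Journal of the American Statistical Association* **68**, 117–130.

Gill, R. D. & Levit, B. Y. (1995), 'Applications of the van Trees inequality: A Bayesian Cramér–Rao bound', *Bernoulli* **1**, 59–79.

James, W. & Stein, C. (1961), 'Estimation with quadratic loss', *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1**, 361–379.

Stein, C. (1981), 'Estimation of the mean of a multivariate normal distribution', *Annals of Statistics* **9**, 1135–1151.

Tan, Z. (2015), 'Improved minimax estimation of a multivariate normal mean under heteroscedasticity', *Bernoulli* **21**, 574–603.

Wang, C., Tong, T., Cao, L. & Miao, B. (2014), 'Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices', *Journal of Multivariate Analysis* **125**, 222–232.

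Wang, Y. (2026), 'SPADE: Structure-prior adaptive decision estimation', arXiv:2606.23219.

# Supplementary Material

Section A contains two deterministic lemmas, and Section B proves the theorems.

## A Useful Lemmas

### A.1 Lemma statements

Here $V=\operatorname{diag}(\lambda)$ and $w:=(\sqrt{\lambda_j})_j$, a unit vector. For $\nu\in[0,\infty)^N$ and $\rho\in(0,1]$, put $\bar\nu:=\sum_j\lambda_j\nu_j$ and
$$m(s):=\sum_j\frac{\lambda_j}{\nu_j^2+s^2},\qquad F_\rho(\nu):=-\frac1\pi\int_0^\infty\log\big(1-\rho+\rho s^2m(s)\big)ds .$$
Write $F:=F_1$. This function is homogeneous of degree one and nondecreasing in each $\nu_j$, and $\Lambda=4F(\lambda)$. We call an $N\times N$ matrix $K$ *feasible* if $K+K'-K'VK\succeq\mathbf 1\mathbf 1'$.

Lemma 1 identifies $F$ as the value of a matrix optimization problem.

**Lemma 1** *Let all $\nu_j>0$, $D:=\operatorname{diag}(\nu)$ and $W_\rho:=\big(D(I-\rho ww')D\big)^{1/2}$.*

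*i) $F_\rho(\nu)=\operatorname{tr}(D-W_\rho)$.*

*ii) $F(\nu)$ is the minimum of $\sum_j\lambda_j\nu_jK_{jj}$ over feasible $K$. A minimizer is*
$$K_{jk}=\frac2\pi\int_0^\infty\frac{\nu_j\,ds}{(\nu_j^2+s^2)(\nu_k^2+s^2)\,m(s)} .\tag{A1}$$

*iii) This minimizer satisfies $K\lambda=\mathbf 1$, $\ 0\le K_{jk}\le1+\bar\nu^2/\nu_k^2$, and $K_{jj}\le\frac12(1+\bar\nu/\nu_j)^2$.*

*iv) $0\le F(\nu)-F_\rho(\nu)\le4\bar\nu\sqrt{1-\rho}$.*

*v) For $\sigma\ge0$, $F\big((\sqrt{\nu_j^2+\sigma^2})_j\big)\le F(\nu)+\sigma$. This part also holds if some $\nu_j=0$.*

Lemma 2 reduces the problem to a bounded number of groups of eigenvalues.

**Lemma 2** *Let $1/\eta\ge2$ be an integer. There is a constant $C_\eta$ such that, for every $\lambda$, the indices can be partitioned into at most $\eta^{-3}$ groups, with all $j$ satisfying $\lambda_j\le\eta H$ in the same group, and the following holds. Let $a(j)$ be the group of $j$ and $\alpha_a:=\sum_{a(j)=a}\lambda_j$. There is a matrix $L$, indexed by the groups, with $\|L\|\le C_\eta$, $L\alpha=0$,*
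$$2d'Ld-\sum_a\alpha_a(Ld)_a^2\ge\eta|d|^2\quad\text{whenever }\mathbf 1'd=0,\tag{A2}$$
*and, for an absolute constant $C_0$,*
$$\Lambda_L:=4\sum_j\lambda_j^2\big(1+L_{a(j)a(j)}\big)\le\Lambda+C_0\eta H .\tag{A3}$$

### A.2 Proof of Lemma 1

*Part i).* The matrix determinant lemma gives
$$\det(W_\rho^2+s^2I)/\det(D^2+s^2I)=1-\rho+\rho s^2m(s).$$
Take logarithms and use $\int_0^\infty\log(1+t^2/s^2)ds=\pi t$ for each eigenvalue $t$ of $D$ and $W_\rho$.

*Part ii).* Put $Q:=I-V^{1/2}KV^{1/2}$. Feasibility is equivalent to $Q'Q\preceq I-ww'$, and the objective equals $\operatorname{tr}(D-QD)$. For feasible $K$, we have $(QD)'(QD)\preceq W_1^2$. Hence the singular values of $QD$ sum to at most $\operatorname{tr}W_1$, and $\operatorname{tr}(QD)\le\operatorname{tr}W_1$. Equality holds for the feasible choice $Q=W_1D^{-1}$, that is,
$$K=V^{-1/2}(D-W_1)D^{-1}V^{-1/2}.$$
The identity $A^{1/2}=\frac2\pi\int_0^\infty\big(I-s^2(A+s^2I)^{-1}\big)ds$ and the Sherman–Morrison formula give
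$$D-W_1=\frac2\pi\int_0^\infty\frac{(D^2+s^2I)^{-1}Dww'D(D^2+s^2I)^{-1}}{m(s)}\,ds,$$
which yields (A1).

*Part iii).* The function $\frac2\pi\nu_j/(\nu_j^2+s^2)$ is a probability density on $(0,\infty)$, so $K\lambda=\mathbf 1$. By Jensen's inequality,
$$m(s)\ge\sum_j\lambda_j(\nu_j+s)^{-2}\ge(\bar\nu+s)^{-2}.\tag{A4}$$
The bound on $K_{jk}$ follows from $(\bar\nu+s)^2\le(1+\bar\nu^2/\nu_k^2)(\nu_k^2+s^2)$. Inserting (A4) in (A1) and integrating gives
$$K_{jj}\le\frac12+\frac{2\bar\nu}{\pi\nu_j}+\frac{\bar\nu^2}{2\nu_j^2}\le\frac12\Big(1+\frac{\bar\nu}{\nu_j}\Big)^2 .$$

*Part iv).* The difference equals $\frac1\pi\int_0^\infty\log\big(1+(1-\rho)r(s)\big)ds$, where $r(s):=1/(s^2m(s))-1\ge0$. By (A4), $r(s)\le4\bar\nu^2/s^2$ for $s\le\bar\nu$, and $r(s)\le4(1-s^2m(s))$ for $s>\bar\nu$. Since $\int_0^\infty(1-s^2m(s))ds=\pi\bar\nu/2$, the two ranges contribute at most $2\bar\nu\sqrt{1-\rho}$ and $2\bar\nu(1-\rho)$.

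*Part v).* The substitution replaces $m(s)$ by $m(\sqrt{s^2+\sigma^2})$. Because $s^2m(s)$ is nondecreasing,
$$s^2m\big(\sqrt{s^2+\sigma^2}\big)\ge\frac{s^2m(s)}{1+\sigma^2/s^2}.$$
Take logarithms and integrate. ∎

### A.3 Proof of Lemma 2

Put $\nu_j^0:=\min(\lambda_j,H/\eta)$, and let $\nu_j$ be $\max(\nu_j^0,\eta H)$ rounded up to a multiple of $\eta^2H$. Group the indices by the value of $\nu_j$. There are at most $\eta^{-3}$ groups, and
$$\nu_j^0\le\nu_j\le(1+\eta)\sqrt{(\nu_j^0)^2+\eta^2H^2},\qquad\bar\nu\le3H .$$
The matrix $\mathbf 1\mathbf 1'$ is feasible, so $F(\nu^0)\le H$. Lemma 1v then gives $F(\nu)\le F(\nu^0)+3\eta H$.

Every feasible matrix has diagonal entries at least $1/2$. Thus, by Lemma 1ii,
$$F(\lambda)\ge F(\nu^0)+\tfrac12\sum_j\lambda_j(\lambda_j-\nu_j^0).$$
Let $K$ be the matrix (A1) for $\nu$. If $\lambda_j>\nu_j^0$, then $\nu_j=H/\eta$ and $K_{jj}\le\frac12(1+3\eta)^2$. Therefore,
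$$\sum_j\lambda_j^2K_{jj}\le F(\nu)+\tfrac12(1+3\eta)^2\sum_j\lambda_j(\lambda_j-\nu_j^0)\le F(\lambda)+9\eta H .\tag{A5}$$

By (A1), $K_{jk}=\bar K_{a(j)a(k)}$ for a matrix $\bar K$ indexed by the groups. By Lemma 1iii, its entries lie in $[0,1+9/\eta^2]$ and $\bar K\alpha=\mathbf 1$. Feasibility of $K$ gives $2d'\bar Kd\ge\sum_a\alpha_a(\bar Kd)_a^2$ for all $d$. Define
$$L:=(1-\eta)(\bar K-\mathbf 1\mathbf 1')+\eta(I-\alpha\mathbf 1').$$
Then $L\alpha=0$, and $\|L\|$ is bounded in terms of $\eta$. If $\mathbf 1'd=0$, then $Ld=(1-\eta)\bar Kd+\eta d$, and convexity of the square gives (A2). Finally, $1+L_{aa}\le\bar K_{aa}+2\eta$, so (A5) implies (A3). ∎

## B Proofs of Theorems

Divide $\overline X$ and $\mu$ by $\sqrt{\operatorname{tr}\Sigma/T}$, and call the results $Y$ and $\theta$. Then $\xi:=Y-\theta$ has covariance $V$. For fixed $\theta$, write
$$x:=|Y|^2,\qquad b:=\frac1{\mathbb Ex}=\frac1{1+|\theta|^2},\qquad v:=\theta'V\theta .$$
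In these units, regret is a difference of expected squared errors. The St-MSh oracle has risk $f(|\theta|^2)=1-b$, where $f(r):=r/(1+r)$.

For normal data, we use the identity of Stein (1981). If $g$ is weakly differentiable and $|g(Y)|^2$ and the partial derivatives of $g$ at $Y$ are integrable, then $Y-g(Y)$ has risk $\mathbb E\,\mathcal U$, where
$$\mathcal U:=1+|g(Y)|^2-2\operatorname{tr}\big(V\nabla g(Y)\big).$$
We also use that the $L_4$ norm of a polynomial of degree at most two in normal variables is bounded by an absolute constant times its $L_2$ norm.

### B.1 Proof of Theorem 1

*Part i).* Put $\alpha_a:=\operatorname{tr}(P_aV)$ and $H_a:=\operatorname{tr}((P_aV)^2)/\alpha_a^2$, so that $\mathcal H=\sum_a\alpha_aH_a$. The oracle risk is $\sum_a\alpha_af(Q_a)$, where $Q_a:=|P_a\theta|^2/\alpha_a$.

Under the prior $\theta\sim\mathcal N(0,V)$, every estimator has average risk at least $1/2$. The variable $Q_a$ has mean $1$, variance $2H_a$ and third central moment at most $8H_a$. By the Cauchy–Schwarz inequality,
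$$\frac12-\mathbb Ef(Q_a)=\frac14\mathbb E\frac{(Q_a-1)^2}{1+Q_a}\ge\frac{(2H_a)^2}{4\,\mathbb E[(Q_a-1)^2(1+Q_a)]}\ge\frac{H_a}{12}.$$
Multiplying by $\alpha_a$ and summing gives the lower bound.

For the upper bound, we treat each projection separately, so it suffices to consider $J=1$. If $H>1/4$, the sample mean has regret at most $1<4H$. Otherwise $N\ge4$, and Stein's identity applies to $g(Y)=(I-2V)Y/x$. It gives
$$\mathcal U=1-\frac{2(1-2H)}x+\frac{Y'(I-4V^2)Y}{x^2}\le1-\frac{1-4H}x .$$
Since $\mathbb E(1/x)\ge b$, the regret is at most $4H$.

*Part ii).* Put $\tau:=\operatorname{tr}S/\operatorname{tr}\Sigma$. The plug-in St-MSh estimator is $xY/(x+\tau)$. At $\mu=0$, the oracle has zero risk, and the plug-in has loss
$$\frac{x^3}{(x+\tau)^2}\ge\frac x2-\frac\tau4,$$
because $(x-\tau)^2(2x+\tau)\ge0$. Now use $\mathbb Ex=\mathbb E\tau=1$. The other two plug-in estimators apply the same formula on the range of each $P_a$, which contributes at least $\alpha_a/4$. ∎

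### B.2 Proof of Theorem 2

The upper bound is classical. If $\lambda_1>1/4$, use the sample mean. Otherwise, $g(Y)=(1-2\lambda_1)Y/x$ gives $\mathcal U\le1-(1-2\lambda_1)^2/x$, and hence regret at most $4\lambda_1$.

For the lower bound, diagonalize $V$ and take $\theta=(1+t,0,\dots,0)'$ with $t\sim\mathcal N(0,3\lambda_1)$. The variables $y:=Y_1-1$ and $z:=\sum_{j\ge2}Y_j^2-1$ are independent, with
$$y\sim\mathcal N(0,4\lambda_1),\qquad\mathbb Ez=-\lambda_1,\qquad\mathbb Ez^2\le2\lambda_1 .$$
Given the data, $\theta_1$ has mean $1+3y/4$ and variance $3\lambda_1/4$. The posterior loss of any multiple of $Y$ is at least this variance plus the squared distance from the posterior mean to the line through $Y$. That squared distance is
$$\frac{(1+3y/4)^2(1+z)}{(1+y)^2+1+z}=\frac12+\frac y4+\frac z4-\frac{7y^2}{32}-\frac{z^2}8+c_1yz+O(|y|^3+|z|^3)$$
for a numerical constant $c_1$. The remainder bound holds globally, because the left side is smooth near the origin and lies between $0$ and $(1+3y/4)^2$. The expectation is thus at least $\frac12-\frac{11}8\lambda_1-O(\lambda_1^{3/2})$.

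The oracle risk is $f((1+t)^2)=\frac12+\frac t2-\frac{t^2}4+O(|t|^3)$, with expectation $\frac12-\frac34\lambda_1+O(\lambda_1^{3/2})$. Hence $\mathcal R_{\rm sc}\ge\lambda_1/8-O(\lambda_1^{3/2})$. This proves the claim when $\lambda_1$ is below an absolute constant. Above that constant, use $\mathcal R_{\rm sc}\ge\mathcal R\ge\lambda_1^2/12$. ∎

### B.3 Proof of Theorem 3

We diagonalize $V$. The inequality $-\log u\ge1-u$ gives $\Lambda\ge2H$, and Lemma 1ii with $K=\mathbf 1\mathbf 1'$ gives $\Lambda\le4H$.

Fix $\eta$ as in Lemma 2. Constants $c$, $C$ and those in $O(\cdot)$ depend only on $\eta$. Note that $\lambda_1\le\sqrt H\to0$.

*Part i), lower bound.* In this part, $b\in[\eta,1-\eta]$ is a fixed parameter of the prior. Put $\rho:=1-\eta^2$, let $W$ be the matrix $W_\rho$ of Lemma 1 for $\nu=\lambda$, and define
$$G:=2\big(V^{1/2}W^{-1}V^{1/2}-I\big),\qquad B:=G(I+G/2)^{-1}.$$
The identity $A^{-1/2}=\frac2\pi\int_0^\infty(A+s^2I)^{-1}ds$ and the Sherman–Morrison formula give
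$$G_{jk}=\frac4\pi\int_0^\infty\frac{\lambda_j^2}{\lambda_j^2+s^2}\,\frac{\lambda_k^2}{\lambda_k^2+s^2}\,\frac{\rho\,ds}{1-\rho+\rho s^2m(s)} .$$
Hence $0\preceq B\preceq G$ and $G_{jj}\le\lambda_j/\eta^2$.

**The prior.** Let $\zeta:=G^{1/2}z$ with $z\sim\mathcal N(0,I)$. Put $\varphi_j:=\eta\tanh(\zeta_j/\eta)$ and $b_j:=b/(1+\varphi_j)\in(0,1)$. Given $z$, draw independently
$$\theta_j\sim\mathcal N\big(0,\lambda_j(1/b_j-1)\big).$$
Then the variables $\epsilon_j:=Y_j\sqrt{b_j/\lambda_j}$ are i.i.d. standard normal and independent of $z$.

**The average risk of an estimator.** By sufficiency, it is enough to consider estimators $Y-g(Y)$, and we may assume that the average risk is finite. Conditioning on $(Y,z)$ shows that this risk equals
$$\sum_j\lambda_j(1-\mathbb Eb_j)+\sum_j\mathbb E(b_jY_j-g_j)^2 .\tag{B1}$$
Since $\mathbb Eb_j=b(1+G_{jj})+O(\lambda_j^{3/2})$, the first sum is $1-b-b\operatorname{tr}(VG)+O(H\sqrt{\lambda_1})$.

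For the second sum, put $\gamma_k:=-\partial\log b_k/\partial\zeta_k$ and $\psi_k:=\gamma_k(\epsilon_k^2-1)/2$. The gradient in $z$ of the log density of $(Y,z)$ is $G^{1/2}\psi-z$. Define
$$U:=G^{1/2}(I+G/2)^{-1}(G^{1/2}\psi-z)=B\psi-t,\qquad t:=(I+G/2)^{-1}\zeta .$$
For fixed $Y$, the density is a normal density in $z$ times a bounded function with bounded gradient. Integration by parts therefore gives
$$\mathbb E[U_j\mid Y]=0,\qquad\mathbb E[b_jU_j\mid Y]=B_{jj}\,\mathbb E[b_j\gamma_j\mid Y].$$
Consequently, $\mathbb E[(b_jY_j-g_j)Y_jU_j]=\lambda_jB_{jj}\mathbb E\gamma_j$. Expanding $\mathbb E(b_jY_j-g_j-bY_jU_j)^2\ge0$ yields
$$\mathbb E(b_jY_j-g_j)^2\ge b\lambda_j\Big(2B_{jj}\mathbb E\gamma_j-\mathbb E\big[(1+\varphi_j)\epsilon_j^2U_j^2\big]\Big).\tag{B2}$$
A calculation with normal moments gives
$$\mathbb E[\epsilon_j^2U_j^2\mid z]=\tfrac12\sum_kB_{jk}^2\gamma_k^2+t_j^2+2B_{jj}^2\gamma_j^2-2B_{jj}\gamma_jt_j .$$
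Here $t_j$ is centered normal, and $\frac12(B^2)_{jj}+\mathbb Et_j^2=B_{jj}=O(\lambda_1)$ by the definition of $B$. The variables $\varphi_k$ and $\gamma_k-1$ are bounded and have $L_2$ norm $O(\sqrt{\lambda_1})$. The last expectation in (B2) is therefore $B_{jj}(1+O(\sqrt{\lambda_1}))$. Since $\operatorname{tr}(VB)=O(H)$, the risk (B1) is at least
$$1-b-b\operatorname{tr}(VG)+b\operatorname{tr}(VB)-o(H).\tag{B3}$$

**The average risk of the oracle.** With i.i.d. standard normal $\tilde\epsilon_j$ independent of $z$, we can write
$$\Delta:=b(1+|\theta|^2)-1=\sum_j\lambda_j\varphi_j+\sum_j\lambda_j(1-b+\varphi_j)(\tilde\epsilon_j^2-1).$$
We have $\mathbb E\varphi_j=0$, $\|\varphi_j\|_{L_4}=O(\lambda_j^{1/2})$, $\|\varphi_j-\zeta_j\|_{L_2}=O(\lambda_j^{3/2})$ and $\sum_j\lambda_j^{3/2}\le\sqrt H$. Thus
$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2=\lambda'G\lambda+2H(1-b)^2+o(H),\qquad\mathbb E|\Delta|^3=O(H^{3/2}).$$
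The oracle risk is $1-b/(1+\Delta)\le1-b(1-\Delta+\Delta^2-\Delta^3)$. Subtracting its expectation from (B3), we obtain
$$\mathcal R\ge b\big(\lambda'G\lambda-\operatorname{tr}(VG)+\operatorname{tr}(VB)+2H(1-b)^2\big)-o(H).$$

**Evaluation.** Since $B=2I-2V^{-1/2}WV^{-1/2}$, Lemma 1i gives $\operatorname{tr}(VB)=2F_\rho(\lambda)$. Since $V-\rho\lambda\lambda'=V^{-1/2}W^2V^{-1/2}$,
$$\lambda'G\lambda-\operatorname{tr}(VG)\ge-\operatorname{tr}\big((V-\rho\lambda\lambda')G\big)=2F_\rho(\lambda)-2\rho H .$$
Lemma 1iv now yields
$$\mathcal R\ge\Lambda b-4Hb^2+2Hb^3-16\eta H-o(H),$$
uniformly in $b\in[\eta,1-\eta]$. Maximize over $b$ and let $\eta\to0$.

*Part i), upper bound.* We return to $b=1/(1+|\theta|^2)$.

**The estimator.** Take the groups and the matrix $L$ from Lemma 2, and write $a=a(j)$ inside sums over $j$. Put
$$q_j:=Y_j^2/x,\qquad d_a:=\sum_{a(j)=a}(q_j-\lambda_j),\qquad y:=\sum_j\lambda_jq_j\le\lambda_1 .$$
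Note that $\mathbf 1'd=0$ and $|d|\le2$. With $A:=2C_\eta^2/\eta$ and $\chi:=(1+A^2|d|^2)^{-1/2}$, define
$$h:=\chi Ld,\qquad\beta_j:=\lambda_j(2+2L_{aa}+\eta-2/x),\qquad k_j:=h_a+\beta_j .$$
Fix a smooth function $\omega$ that vanishes on $[0,1/4]$ and equals $1/x$ on $[1/2,\infty)$. The estimator is $Y-g(Y)$, where
$$g_j(Y):=\omega(x)(1-k_j)Y_j .\tag{B4}$$

Let $P_a$ now denote the projection on group $a$. Then $g$ is a sum of $O(1)$ terms of the form $\phi\,P_aY$ or $\phi\,VP_aY$. Each $\phi$ is a smooth function of the squared norms of the groups, with derivatives of order $r\le3$ bounded by $C(1+x)^{-1-r}$. Hence $g$ and its first three derivatives are bounded by $C$ in operator norm, whatever $N$ and $V$. In particular, $\mathcal U\le C$.

**A pointwise bound.** For $x\ge1/2$, differentiation gives
$$x(\mathcal U-1)=-1-2\sum_j(q_j-\lambda_j)k_j+\sum_jq_jk_j^2+4\sum_j\lambda_jq_j(1-k_j)+2\sum_j\lambda_jY_j\partial_jk_j .\tag{B5}$$
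In the first two sums, the terms that do not involve $\beta$ add up to
$$-2d'h+\sum_a(\alpha_a+d_a)h_a^2\le-\chi\eta|d|^2+\chi^2\|L\|^2|d|^3\le-c|d|^2,$$
by (A2) and $\chi|d|\le1/A$. The other terms in these two sums are
$$-2\sum_j(q_j-\lambda_j)\beta_j=-4\sum_j\lambda_jq_j(1+L_{aa})+\Lambda_L+(4/x-2\eta)(y-H)$$
and $\sum_jq_j(2h_a\beta_j+\beta_j^2)=O\big(y(|d|+\lambda_1)\big)$.

Next, $Y_j\partial_jd=2q_j(e_a-\alpha-d)$, where $e_a$ is a coordinate vector. The Jacobian of $h$ with respect to $d$ is $L+O(|d|)$, and $L\alpha=0$. Thus
$$Y_j\partial_jh_a=2q_j\big(L_{aa}+O(|d|)\big),\qquad Y_j\partial_j\beta_j=4\lambda_jq_j/x .$$
The last two terms of (B5) therefore add up to $4\sum_j\lambda_jq_j(1+L_{aa})+O\big(y(|d|+\lambda_1)\big)$.

The sums involving $q_j(1+L_{aa})$ cancel. Moreover, $Cy|d|-c|d|^2\le O(y^2)=O(\lambda_1y)$. Put $\Lambda_\eta:=\Lambda+(C_0+2)\eta H$. Once $\lambda_1$ is small enough, (A3) gives
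$$\mathcal U\le1-\frac{1-\Lambda_\eta+\eta y}x+\frac{4(y-H)}{x^2}\qquad\text{for }x\ge1/2 .\tag{B6}$$

**Taking expectations.** Now put $\Delta:=bx-1$ and $Z:=bY'VY$, so that $1/x=b/(1+\Delta)$ and $y=Z/(1+\Delta)$. For $|\Delta|\le1/2$, (B6) implies
$$\mathcal U\le1-b(1-\Delta+\Delta^2)+\Lambda_\eta b-4Hb^2+(4b^2-\eta b)Z+C|\Delta|(\Delta^2+H+bZ).$$
After enlarging $C$, this also holds for $|\Delta|>1/2$, because $\mathcal U$ is bounded above. We have
$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2=b^2(4v+2H)\le6\lambda_1,\qquad\mathbb EZ=b(v+H),\qquad\mathbb EZ^2\le3(\mathbb EZ)^2 .$$
In expectation, the terms in $b^3v$ cancel, and the regret is at most
$$\Lambda_\eta b-4Hb^2+2Hb^3-\eta b^2v+C\sqrt{\lambda_1}\,(b^2v+H).$$
For $H$ below a threshold that depends only on $\eta$, we have $C\sqrt{\lambda_1}\le\eta$. Hence
$$\sup_\theta\operatorname{Reg}\le H\Psi(\Lambda/H)+(C_0+3)\eta H .\tag{B7}$$
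Letting $\eta\to0$ proves part i).

*Part ii).* Take $\nu_j=\lambda_1$ for $j\le k$ and $\nu_j=0$ otherwise. Then
$$s^2m(s)=\frac{s^2+(1-p)\lambda_1^2}{s^2+\lambda_1^2},\qquad F(\nu)=\lambda_1\big(1-\sqrt{1-p}\big).$$
Monotonicity and Lemma 1v give $0\le F(\lambda)-F(\nu)\le\lambda_{k+1}=o(H)$. Also, $0\le H-p\lambda_1\le\lambda_{k+1}$. The claim follows. ∎

### B.4 Proof of Theorem 4

*Part i).* Constants in this part are absolute. Put $\delta:=H+\kappa/T$ and $e_i:=(X_i-\mu)/\sqrt{T\operatorname{tr}\Sigma}$. Then $\xi=\sum_ie_i$, $\mathbb Ee_ie_i'=V/T$ and $\mathbb E|e_i|^4=\kappa/T^2$. With $\Gamma:=\sum_ie_ie_i'$, define
$$\hat V:=\frac S{\operatorname{tr}\Sigma}=\frac{T\Gamma-\xi\xi'}{T-1},\qquad\tau:=\operatorname{tr}\hat V .$$
We have $0\preceq\hat V\preceq2\Gamma$ and $\mathbb E\hat V=V$. Set
$$u_0:=b\theta'\xi,\qquad u=(u_1,u_2,u_3):=\big(|\xi|^2-1,\ \tau-1,\ \|\hat V\|_F\big).$$
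Expanding sums of independent centered terms gives
$$\operatorname{Var}|\xi|^2\le2\delta,\qquad\operatorname{Var}(\operatorname{tr}\Gamma)\le\delta,\qquad\mathbb E\|\Gamma\|_F^2\le\delta,\qquad\mathbb E\,\xi'\Gamma\xi\le\delta,$$
and $\mathbb Eu_0^4\le b^4(3v^2+|\theta|^4\kappa/T)\le3\delta$. Therefore,
$$\mathbb E\big[|u|^2+u_0^4+\xi'\hat V\xi\big]\le C\delta .\tag{B8}$$

We claim that the loss $\mathcal L$ of the estimator satisfies, for every sample,
$$\mathcal L\le1-b+l(u_0,u_1,u_2)+6u_0^2-6b^2\theta'\hat V\theta+C\big(|u|^2+u_0^4+\xi'\hat V\xi\big),\tag{B9}$$
where $l$ is a nonrandom linear form with coefficients bounded by $C$. The variables $u_0,u_1,u_2$ are centered, and $\mathbb Eu_0^2=b^2v=\mathbb E[b^2\theta'\hat V\theta]$. Thus (B8) and (B9) prove part i).

To prove (B9), suppose first that $|u_i|\le1/10$ for $i=0,\dots,3$. Then $bx=1+2u_0+bu_1\in[0.7,1.3]$, so $x>\tau/2$ and
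$$\mathcal L=|\xi-\tau Y/x|^2+8(\xi-\tau Y/x)'\hat VY/x+16|\hat VY|^2/x^2 .$$
The last term is at most $Cu_3^2$. The first term equals
$$1+u_1+\frac{b(1+u_2)^2-2(1+u_2)(u_0+b+bu_1)}{1+2u_0+bu_1},$$
which reduces to $(1-b)/(1+2u_0)$ at $u=0$. By Taylor's formula, it is at most
$$1-b+l(u_0,u_1,u_2)+4u_0^2+C\big(|u_0||u|+|u|^2+|u_0|^3\big).$$
The middle term differs from $8b(\xi-bY)'\hat VY$ by at most $Cu_3(|u_0|+|u|)$. Moreover,
$$b(\xi-bY)'\hat VY=-b^2\theta'\hat V\theta+b(1-2b)\xi'\hat V\theta+b(1-b)\xi'\hat V\xi\le-\tfrac34b^2\theta'\hat V\theta+2\xi'\hat V\xi .$$
By Young's inequality, the terms in $|u_0||u|$ and $|u_0|^3$ add up to at most $2u_0^2+C(|u|^2+u_0^4)$. This gives (B9).

Suppose next that some $|u_i|>1/10$. The correction to $Y$ always has norm at most $3\sqrt{2\tau}$, so $\mathcal L\le C(1+|u|)$. Also, $b^2\theta'\hat V\theta\le u_3$. Since $1+|u_0|+|u|\le C(|u|^2+u_0^4)$ in this case, (B9) holds after enlarging $C$.

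*Part ii).* Choose $\eta$ as in Lemma 2 with $(C_0+3)\eta\le\varepsilon$. Constants may now depend on $\eta$ and on the bound on $\kappa$.

**The estimator.** Let $S_0$ be the sample covariance matrix of the first $n:=\lceil T^{3/4}\rceil$ observations, and let $\overline X_*$ be the mean of the others. Put
$$\tilde\Sigma:=S_0+\frac{\operatorname{tr}S_0}{NT}I,\qquad\tilde V:=\frac{\tilde\Sigma}{\operatorname{tr}\tilde\Sigma},\qquad\tilde s^2:=\frac{\operatorname{tr}\tilde\Sigma}{T-n}.$$
Let $g$ be the function (B4) built from $\tilde V$ in its eigenbasis. Define $\hat\mu^\varepsilon:=\overline X_*-\tilde s\,g(\overline X_*/\tilde s)$, with $\hat\mu^\varepsilon:=\overline X_*$ if $S_0=0$. Quantities computed from $\tilde V$ carry a tilde.

**The first subsample.** Put
$$E:=\big(\|\tilde\Sigma-\Sigma\|_F+|\operatorname{tr}(\tilde\Sigma-\Sigma)|\big)/\operatorname{tr}\Sigma .$$
Apply the representation of $\hat V$ in part i) with $n$ in place of $T$. Since $\mathbb E\|\Gamma-V\|_F^2$ and $\operatorname{Var}(\operatorname{tr}\Gamma)$ are then at most $\kappa/n$, we obtain $\mathbb EE^2\le C/n=o(H^3)$. Because $g$ is bounded, the event $\{E>H\}$ contributes at most
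$$C\,\mathbb E\big[(1+E)1_{\{E>H\}}\big]\le2C\,\mathbb EE^2/H^2=o(H)$$
to the normalized risk. From now on, condition on a first subsample with $E\le H$. All bounds are uniform over such subsamples and over $\mu$.

The Hoffman–Wielandt inequality gives $\sum_j(\tilde\lambda_j-\lambda_j)^2\le\|\tilde V-V\|_F^2=o(H)$. Hence $\sum_j|\tilde\lambda_j^2-\lambda_j^2|=o(H)$, and $\tilde H=H+o(H)$. For $\nu=\lambda$, we have $1-s^2m(s)=\sum_j\lambda_j^3/(\lambda_j^2+s^2)$. Each summand increases with $\lambda_j$ and has integral $\pi\lambda_j^2/2$. For fixed $\rho<1$, replacing $\lambda$ by $\tilde\lambda$ throughout therefore changes $F_\rho(\lambda)$ by at most
$$\frac1{2(1-\rho)}\sum_j|\tilde\lambda_j^2-\lambda_j^2|=o(H).$$
By Lemma 1iv with $\rho\to1$, $\tilde\Lambda=\Lambda+o(H)$.

**Comparison with normal data.** Work in units of $\tilde s$, with $\theta:=\mu/\tilde s$. The loss is $\Phi(\xi)$, where $\Phi(z):=|z-g(\theta+z)|^2$. Here $\xi$ is a sum of $T-n$ independent centered vectors with fourth moments $O(T^{-2})$, and its covariance is $V_*:=\Sigma/\operatorname{tr}\tilde\Sigma$.

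The second and third derivatives of $\Phi$ are bounded by $C(1+|z|)$. Replace the summands of $\xi$ one at a time by normal vectors with the same covariance, as in Lindeberg's method. The Taylor terms of order at most two have equal expectations, so each replacement changes the risk by $O(T^{-3/2})$. The total change is $O(T^{-1/2})=o(H)$.

Next, replacing the covariance $V_*$ by $\tilde V$ changes the risk by
$$\frac12\int_0^1\mathbb E\operatorname{tr}\big(\nabla^2\Phi(z_t)(\tilde V-V_*)\big)dt,\qquad z_t\sim\mathcal N\big(0,t\tilde V+(1-t)V_*\big).\tag{B10}$$
By the description of $g$ after (B4), $\Phi$ is a function of $O(1)$ quadratic polynomials in $z$, whose Hessians are multiples of the matrices $\tilde V^rP_a$ with $r\le2$. By the chain rule, $\nabla^2\Phi(z)$ is a linear combination of these matrices plus a matrix of rank $O(1)$. The coefficients and the norm of the last matrix are $O(1+|z|)$.

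At most $1/(\eta\tilde H)$ eigenvalues of $\tilde V$ exceed $\eta\tilde H$, and all the others belong to one group. Each $\tilde V^rP_a$ is thus within Frobenius distance $O(H^{-1/2})$ of $0$ or of $I$. It follows that (B10) is at most $CE/\sqrt H$ in absolute value.

**Conclusion.** Applying (B7) to $\tilde V$, the conditional risk in units of $\tilde s^2$ is at most
$$f(|\theta|^2)+H\Psi(\Lambda/H)+\varepsilon H+o(H)+CE/\sqrt H .$$
The ratio $r:=T\tilde s^2/\operatorname{tr}\Sigma$ equals $1+O(E+n/T)$, and $r\mapsto rf(t/r)$ is $1$-Lipschitz for every $t\ge0$. Returning to the original units therefore adds $O(E+n/T)$ to the regret. Finally, $n/T=o(H)$ and $\mathbb EE/\sqrt H=o(H)$, which proves part ii). ∎
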